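\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand\X{\mathbf{X}}\newcommand\Y{\mathbf{Y}}\newcommand\Z{\mathbf{Z}}
\newcommand\W{\mathbf{W}}\newcommand\V{\mathbf{V}}\newcommand\K{\mathbf{K}}
\newcommand\M{\mathbf{M}}\newcommand\N{\mathbf{N}}\newcommand\T{\mathbf{T}}
\newcommand\A{\mathbf{A}}\newcommand\B{\mathbf{B}}
\newcommand\x{\mathbf{x}}\newcommand\y{\mathbf{y}}\newcommand\z{\mathbf{z}}
\newcommand\w{\mathbf{w}}\newcommand\m{\mathbf{m}}\newcommand\n{\mathbf{n}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\sto}{\mathrel{{*}\!{\to}}}
\newcommand{\sfrom}{\mathrel{{\leftarrow}\!{*}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
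\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Counterfactual Front-Door Conditions]{Sharp Degree Bounds for Counterfactual Front-Door Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Covariate adjustment is valid in a causal graph exactly when the graph implies conditional ignorability. We ask whether the front-door functional has a similar condition. For acyclic models with finite state spaces and positive observed distributions, we consider assumptions given by polynomial equations in the counterfactual probabilities of the treatments $\X$, outcomes $\Y$ and mediators $\Z$. Conditional independences have degree two. We prove that with degree at most two, or at most three, exactly $2^{\min(|\X|,|\Z|)}$ separate sets of assumptions are needed to justify the functional in all graphs where it is valid. With degree four, one set suffices. We also determine how far the criterion of Wu and Robeva can be extended by a single set of degree at most three: precisely to the valid graphs with no bidirected edge between $\X$ and $\Z$.
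\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An identifying formula for a causal effect $P_\x(\y)$ can be justified by a condition on a causal graph or by an assumption on counterfactual variables. For the covariate adjustment formula
\begin{equation}
P_\x(\y)=\sum_\z P(\y\mid\x,\z)P(\z), \tag{$*$}\label{eq:adj}
\end{equation}
the two approaches match. Shpitser, VanderWeele and Robins \cite{SVR} proved that \eqref{eq:adj} is valid in a graph if and only if every model of that graph satisfies conditional ignorability, $\Y_\x\indep\X\mid\Z$. Thus one assumption, which does not refer to the graph, accounts for every graph in which adjustment is valid.

We study the same question for Pearl's front-door formula \cite{Pearl95},
\begin{equation}
P_\x(\y)=F(\y\mid\x):=\sum_\z P(\z\mid\x)\sum_{\x'}P(\y\mid\x',\z)P(\x'). \tag{$**$}\label{eq:fd}
\end{equation}
Wu and Robeva \cite{WR} relaxed Pearl's criterion to two conditions, which we state in the separation form of \cite[Definition 3.2]{FHW}:
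\begin{enumerate}
\item[(i)] $\X$ and $\Z$ are m-separated once the directed edges out of $\X$ are deleted.
\item[(ii)] $\X$ and $\Y$ are m-separated by $\Z$ once the edges with an arrowhead in $\X$ are deleted.
\end{enumerate}
They found this criterion by looking for weaker counterfactual independences, with ignorability as their guide \cite[Appendix B]{WR}, and they asked for a complete criterion. Freni, Henckel and Weichwald \cite{FHW} have since given necessary and sufficient graphical conditions. On the counterfactual side, several sufficient assumptions are known \cite{Pearl09,Fulcher,Wen,Bartels}, but to our knowledge none has been shown to account for all valid graphs.

We prove that no set of independences among the counterfactuals of $\X,\Y,\Z$ can do so, and we determine what is needed instead. A \emph{system of degree $d$} is a set of polynomial equations of degree at most $d$ in the probabilities of counterfactual events concerning $\X,\Y,\Z$. Any set of conditional independences, cross-world or not, is a system of degree two. A system is \emph{sound} if it implies \eqref{eq:fd} in all positive acyclic models. It \emph{covers} a graph if it holds in all positive models of that graph.

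\begin{theorem}[Main Theorem]\label{thm:main}
Let $\X,\Y,\Z$ be disjoint non-empty sets of variables, each variable having a finite state space with at least two values. Let $c_d$ be the least number of sound systems of degree $d$ that together cover every acyclic directed mixed graph on $\X\sqcup\Y\sqcup\Z$ in which \eqref{eq:fd} is valid. Then
\[
c_2=c_3=2^{\min(|\X|,|\Z|)}\qquad\text{and}\qquad c_4=1.
\]
\end{theorem}

For adjustment, the corresponding number is already $1$ in degree two.

Section~\ref{sec:prelim} gives the definitions and tools. Section~\ref{sec:main} proves the algebraic fact behind our lower bounds and states two further results, including the exact limit on extending (i) and (ii). Sections~\ref{sec:pfmain} and~\ref{sec:pfother} contain the remaining proofs, apart from some binary counterexamples deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

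\subsection{Setting and Problem Statement}

\subsubsection{Notation and Standing Assumptions}
Fix $\X,\Y,\Z$ and their state spaces as in Theorem~\ref{thm:main}. Their elements are called treatments, outcomes and mediators, respectively. Put
\[
\V=\X\sqcup\Y\sqcup\Z,\qquad \W=\X\sqcup\Z,\qquad r=\min(|\X|,|\Z|).
\]
A \emph{graph} is an acyclic directed mixed graph on $\V$. As in \cite{WR}, a DAG with further variables is represented by its latent projection onto $\V$. We write $A\sto B$ for an edge that is either $A\to B$ or $A\bi B$.

\subsubsection{Causal Models}
We use response functions \cite{BP}. A \emph{model} is a joint distribution of random functions $R=(R_V)_{V\in\V}$, where $R_V$ returns a value of $V$ given values of the other variables. We require that, for some ordering of $\V$, each $R_V$ almost surely depends only on earlier variables. We say that $V$ \emph{responds to} a set $\A$ if, with positive probability, $R_V$ depends on a coordinate in $\A$.

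If a set $\B$ is fixed at $\mathbf b$, the equations $v_V=R_V(\mathbf v)$ for $V\notin\B$ have a unique solution. Its $\A$-part is the counterfactual $\A_{\mathbf b}$. The case $\B=\varnothing$ gives the observed variables, and $P_\x(\y):=P(\Y_\x=\y)$. A model is \emph{positive} if the observed distribution satisfies $P(\mathbf v)>0$ for all $\mathbf v$.

A \emph{model of $G$} is one in which each $R_V$ depends only on the parents of $V$, and $R_\A\indep R_\B$ whenever $\A,\B$ are disjoint and no bidirected edge joins them. In particular, a model of a subgraph of $G$ is a model of $G$. We call $G$ \emph{valid} if \eqref{eq:fd} holds in all its positive models.

Every structural model with independent errors on a DAG projecting to $G$ induces a model of $G$. Conversely, all our examples arise from such a DAG. Our results therefore hold under either convention.

\subsubsection{Systems of Assumptions}

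\begin{definition}
A \emph{system of degree $d$} is a set of real polynomial equations of degree at most $d$ in the probabilities of events determined by $R$. It is \emph{sound} if every positive model satisfying it satisfies \eqref{eq:fd} for all $\x,\y$. It \emph{covers} $G$ if every positive model of $G$ satisfies it.
\end{definition}

Exclusion and monotonicity restrictions have degree one. An equality of two conditional probabilities has degree two after cross-multiplying. This includes conditional independences and all instances of the rules of do-calculus on $\V$. The definition does not include inequalities, or assumptions that name a variable outside $\V$.

\subsection{Technical Tools}

\subsubsection{Binary Models}
We describe all examples with values $\pm1$, and variables that are not mentioned are independent fair signs. To pass to the given state spaces, split each into two non-empty parts labelled $\pm1$. Each variable computes its sign from the signs of its parents, then takes a uniform value in the corresponding part using private noise. This preserves positivity and the graph, and multiplies both sides of \eqref{eq:fd} by the same positive factor.

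\subsubsection{Obstructions}
The complete criterion of \cite[Definition 4.7 and Theorem 4.10]{FHW} amounts to forbidding the following paths. Letters indicate the set to which a vertex belongs.

\begin{definition}
An \emph{obstruction} is a path of one of these forms:
\begin{enumerate}
\item[(O1)] $X\to Y$;
\item[(O2)] $X\sto Z_1\bi\cdots\bi Z_k\sfrom Y$, with $k\ge1$;
\item[(O3)] $Z\sto X_1\bi\cdots\bi X_k\sfrom Y$, with $k\ge1$;
\item[(O4)] a collider-free path $X\sfrom\cdots Y$ whose interior is non-empty and lies in $\Z$;
\item[(O5)] a collider-free path $X\sfrom\cdots Z$ whose interior is non-empty and lies in $\Y$.
\end{enumerate}
\end{definition}

\begin{lemma}[cf.\ \cite{FHW,WR}]\label{lem:obs}
A valid graph has no obstruction.
\end{lemma}

The counterexamples of \cite{FHW} are Gaussian, whereas our state spaces are fixed and finite, so we give a proof in Appendix~\ref{app}. The converse will follow from Lemma~\ref{lem:quartic}.

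\subsubsection{Independent Blocks}
Let $\xi=(\xi_i)_{i\in I}$ be a finite tuple of functions of $R$. In a given model, call $J\subseteq I$ \emph{detached} if $\xi_J\indep\xi_{I\setminus J}$. If $J$ and $J'$ are detached, then $\xi_{J\cap J'}\indep\xi_{J\setminus J'}$, and hence $J\cap J'$ is detached. So the detached sets are the unions of the cells of a partition of $I$. We call these cells the \emph{blocks} of $\xi$.

The blocks vary with the model, but statements about them can be written as fixed quadratic equations. The next lemma adapts the commutator test of Shpilka and Volkovich \cite{SV}.

\begin{lemma}\label{lem:blocks}
Colour some values of each $\xi_i$ red and some blue, allowing both colours on one value. Call $i$ red (blue) in a model if $\xi_i$ takes a red (blue) value with positive probability. The statement ``no block contains a red index and a blue index, equal or distinct'' is equivalent to a system of degree two.
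\end{lemma}

\begin{proof}
For equal indices, impose $P(\xi_i\text{ is red})P(\xi_i\text{ is blue})=0$. For $i\ne j$, take indeterminates $t_{k,c}$ and put
\[
\pi_{ab}=\sum_{c}P(\xi_i=a,\ \xi_j=b,\ \xi_{I\setminus\{i,j\}}=c)\prod_{k\ne i,j}t_{k,c_k}.
\]
We claim that $i$ and $j$ lie in different blocks if and only if the matrix $(\pi_{ab})$ has rank one over the field of rational functions.

A detached set containing $i$ but not $j$ gives a factorization $\pi_{ab}=\alpha_a\beta_b$. Conversely, suppose the rank is one. By unique factorization, $\pi_{ab}=\alpha_a\beta_b$ for real polynomials $\alpha_a,\beta_b$. The generating polynomial of $\xi$ is then
\[
\sum_{a,b}t_{i,a}t_{j,b}\pi_{ab}=\Big(\sum_at_{i,a}\alpha_a\Big)\Big(\sum_bt_{j,b}\beta_b\Big).
\]
It is homogeneous of degree one in each group $(t_{k,c})_c$, so each group occurs in exactly one factor. Comparing coefficients shows that the indices occurring in the first factor form a detached set. This proves the claim.

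Now impose the polynomial identities
\[
\pi_{ab}\pi_{a'b'}=\pi_{ab'}\pi_{a'b}\qquad(a\text{ red},\ b\text{ blue},\ a',b'\text{ arbitrary}).
\]
Their coefficients are equations of degree two. If $i$ is not red or $j$ is not blue, both sides vanish. Otherwise some red row $a$ and some blue column $b$ are non-zero. The identities then force $\pi_{ab}\ne0$, and hence rank one. Rank one in turn implies all the identities.
\end{proof}

\section{Main results}\label{sec:main}

Unlike Pearl's criterion, conditions (i) and (ii) allow a mediator to be confounded with an outcome. In other valid graphs, a mediator is confounded with a treatment. We first show that no sound system of degree three allows both. Fix $X\in\X$, $Y\in\Y$, $Z\in\Z$, and consider the graphs whose only edges are
\[
H_1:\ X\bi Y\bi Z,\qquad\qquad H_2:\ X\bi Z.
\]
For a positive distribution $p$ on $\{\pm1\}^3$, let $\mathcal M_p$ be the model in which every response function is constant and $(X,Y,Z)$ has distribution $p$.

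\begin{theorem}\label{thm:cubic}
A system of degree three that covers $H_1$ and $H_2$ is satisfied by $\mathcal M_p$ for every positive $p$.
\end{theorem}

\begin{proof}
In $\mathcal M_p$, the probability of any event is a linear form in $p$. Since $\sum p=1$, each equation of the system becomes $f(p)=0$ for a homogeneous cubic $f$ in eight variables. We show that $f=0$.

Use as linear coordinates the margins $q_{xz}=\sum_yp(x,y,z)$ and the numbers $u_{xz}=p(x,+,z)$. Put $\Delta=q_{++}q_{--}-q_{+-}q_{-+}$.

If $\Delta(p)=0$, then $X\indep Z$, and $\mathcal M_p$ is a model of $H_1$: draw $Y$ from hidden copies of $X$ and $Z$. Hence, after substituting $q_{xz}=s_xt_z$, the polynomial $f$ vanishes on a non-empty open set of $(s,t,u)$, and so identically. Every singular complex $2\times2$ matrix has the form $(s_xt_z)$, and $\Delta$ is irreducible. Therefore $f=\Delta\ell$ for a linear form $\ell$.

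If $p(x,y,z)=q_{xz}h_y$, then $\mathcal M_p$ is a model of $H_2$. Hence $\ell$ vanishes on all positive products of this form with $\Delta\ne0$. These products span $\mathbb R^8$, so $\ell=0$.
\end{proof}

\begin{example}\label{ex:pstar}
We reuse the distribution of the collider example in \cite[Section 3]{WR},
\[
p^*(x,y,z)=\frac18\Big(1+\frac{z(x+y)}4\Big).
\]
In $\mathcal M_{p^*}$ the treatment has no effect, so $P_{X=+}(Y=+)=\frac12$. However,
\[
F(+\mid+)=\frac58\cdot\frac12\Big(\frac35+\frac23\Big)+\frac38\cdot\frac12\Big(\frac13+\frac25\Big)=\frac8{15}.
\]
By Theorem~\ref{thm:cubic}, \emph{no sound system of degree three covers both a graph containing $H_1$ and a graph containing $H_2$}. For instance, none covers both of the valid graphs in \cite[Figure 1]{FHW}:
\begin{align*}
&X\to Z_1\to Z_2\to Y\quad\text{with}\quad X\bi Y\bi Z_2,\\
&X\to Z_1\to Y\quad\text{with}\quad X\bi Z_2.
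\end{align*}
\end{example}

The lower bound in Theorem~\ref{thm:main} comes from $r$ independent copies of this choice. The matching upper bounds require explicit systems. One of them also shows how far the criterion of Wu and Robeva can be extended.

\begin{theorem}[Largest extension of the criterion]\label{thm:limit}
Let $\mathcal C$ be the class of graphs satisfying (i) and (ii). Let $\mathcal U$ be the class of valid graphs with no bidirected edge between $\X$ and $\Z$. Then $\mathcal C\subsetneq\mathcal U$, and:
\begin{enumerate}
\item[(a)] One sound system of degree two covers every graph in $\mathcal U$.
\item[(b)] A sound system of degree three that covers every graph in $\mathcal C$ covers no graph outside $\mathcal U$.
\end{enumerate}
\end{theorem}

An exponential lower bound persists if each system may use a functional of its own. Call a system \emph{identifying} if any two positive models that satisfy it and have the same observed distribution also have the same $P_\x(\y)$.

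\begin{theorem}[Arbitrary functionals]\label{thm:any}
At least $(3/2)^r$ identifying systems of degree three are needed to cover all valid graphs.
\end{theorem}

\subsection{Discussion and Implications}
The independences in \cite[Appendix B]{WR} depend on the graph through the set of mediators that are children of $\X$. Theorem~\ref{thm:limit}(a) replaces them with one system for a larger class. Part (b) shows that the ban on treatment--mediator confounding in (i), though not necessary for validity, cannot be lifted from their criterion by any single system of degree at most three.

The rule instances used in a do-calculus derivation of \eqref{eq:fd} on $\V$ form a sound system of degree two. So at least $2^r$ such derivations are needed to treat all valid graphs. Yvernes and coauthors have shown that a formula common to several graphs need not have a common do-calculus derivation; see \cite{Yvernes} and the account of their later work in \cite[Section 1]{Tikka}. Our bounds are quantitative, and they also apply to arguments that use cross-world independences.

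Clearing denominators in \eqref{eq:fd} trivially gives one sound system covering all valid graphs, but its degree grows with the state spaces. The degree four in Theorem~\ref{thm:main} depends on neither the state spaces nor the number of variables.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\noindent\textbf{Step 0: Notation.}
Write values of $\W$ as $\w=(\x,\z)$ and $\w'=(\x',\z')$. For $V\in\W$ and $X\in\X$, define
\[
\rho_V(\w)=R_V(\w,\Y_\w),\qquad \nu_X(\x)=R_X(\x,\Y_\x,\Z_\x).
\]
Thus $\rho_V$ is the response of $V$ to interventions on the rest of $\W$, and $\nu_X$ is the response of $X$ to interventions on the other treatments. For $\A\subseteq\W$, define the event
\[
E_\A(\w)=\{\rho_V(\w)=w_V\text{ for all }V\in\A\}.
\]
If $\W=\M\sqcup\N$ and $\w=(\m,\n)$, then
\begin{equation}\label{eq:cons}
\{\N_\m=\n,\ \Y_\m=\y\}=E_\N(\w)\cap\{\Y_\w=\y\},
\end{equation}
since both sides say that $(\w,\y)$ solves the equations for $\N\cup\Y$. In particular, $\{\W=\w\}=E_\W(\w)$, and $\Y=\Y_\w$ on this event. In a positive model, every $E_\A(\w)$ therefore has positive probability.

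\medskip
\noindent\textbf{Step 1: Systems of degree two.}
For $\M\subseteq\W$ and $\N=\W\setminus\M$, let $\Sigma(\M)$ be the following system:
\begin{enumerate}
\item[(S1)] $\rho_\M\indep\rho_\N$.
\item[(S2)] $P\big(\Y_\w=\y\mid E_\N(\w),E_\M(\w')\big)$ depends on $(\y,\w,\w')$ only through $(\y,\z,\x')$.
\item[(S3)] $\sum_\z P\big(E_\M(\w)\big)\,P\big(E_\N(\w),\Y_\w=\y\big)=P(\x)P_\x(\y)$ for all $\x,\y$.
\end{enumerate}
With (S2) in cross-multiplied form, $\Sigma(\M)$ has degree two.

\begin{lemma}\label{lem:sound}
In a positive model satisfying (S1) and (S2), the left side of (S3) equals $P(\x)F(\y\mid\x)$. In particular, $\Sigma(\M)$ is sound.
\end{lemma}

\begin{proof}
By (S1) and positivity, the conditioning events in (S2) have positive probability. Taking $\w=\w'=(\x',\z)$ shows that the common value in (S2) is $P(\y\mid\x',\z)$. Now fix $\w=(\x,\z)$. Applying (S1) in each of the first two lines,
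\begin{align*}
\sum_{\x'}P(\x')P(\y\mid\x',\z)
&=\sum_{\w'}P\big(E_\N(\w')\big)P\big(E_\M(\w')\big)P\big(\Y_\w=\y\mid E_\N(\w),E_\M(\w')\big)\\
&=\sum_{\w'}P\big(E_\N(\w')\big)P\big(\Y_\w=\y,E_\M(\w')\mid E_\N(\w)\big)\\
&=\mathbb E\Big[\mathbf 1_{\{\Y_\w=\y\}}\sum_{\w'}P\big(E_\N(\w')\big)\mathbf 1_{E_\M(\w')}\ \Big|\ E_\N(\w)\Big].
\end{align*}
By (S1) again, the inner sum is almost surely $\sum_{\w'}P(\W=\w'\mid\rho_\M)=1$. The expression therefore equals $P(\Y_\w=\y\mid E_\N(\w))$. Multiply by $P(\x,\z)=P(E_\M(\w))P(E_\N(\w))$ and sum over $\z$.
\end{proof}

We will verify (S2) by a factorization in the spirit of Tian and Pearl \cite{TP}.

\begin{lemma}\label{lem:factor}
Suppose that a model and a set $\K\subseteq\W$ satisfy:
\begin{enumerate}
\item[(K1)] $R_{\K\cup\Y}\indep R_{\W\setminus\K}$.
\item[(K2)] No variable in $\W\setminus\K$ responds to $\Y$.
\item[(K3)] No variable in $\Y\cup(\K\cap\Z)$ responds to $\X$.
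\item[(K4)] For $X\in\K\cap\X$, almost surely $\rho_X$ does not depend on $\z$.
\end{enumerate}
Then (S2) holds for every $\M$ with $\K\cap\M=\K\cap\X$.
\end{lemma}

\begin{proof}
The event $\{\Y_\w=\y\}\cap E_\N(\w)\cap E_\M(\w')$ is the intersection of
\[
\{\Y_\w=\y\}\cap E_{\K\cap\Z}(\w)\cap E_{\K\cap\X}(\w')\qquad\text{and}\qquad E_{\N\setminus\K}(\w)\cap E_{\M\setminus\K}(\w').
\]
The first event is determined by $R_{\K\cup\Y}$. It does not depend on $\x$, by (K3), or on $\z'$, by (K4). The second is determined by $R_{\W\setminus\K}$, by (K2), and does not involve $\y$. By (K1), the intersection has probability $f(\y,\z,\x')g(\w,\w')$ for some functions $f$ and $g$. This gives (S2).
\end{proof}

\noindent\textbf{Step 2: Graphs without obstructions.}

\begin{lemma}\label{lem:graph}
Let $G$ have no obstruction. Let $\K$ be the set of endpoints $C_k$ of paths
\[
Y\sto C_1\bi\cdots\bi C_k,\qquad Y\in\Y,\quad C_1,\dots,C_k\in\W,\quad k\ge1.
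\]
Then neither $\K\cap\X$ nor $\K\cap\Z$ is joined by a bidirected edge to its complement in $\W$. Moreover, every model of $G$ satisfies (K1)--(K4) and:
\begin{enumerate}
\item[(K5)] (S1) holds whenever $\K\cap\M=\K\cap\X$ and no bidirected edge joins $\M$ to $\N$.
\item[(K6)] $\nu_{\X\setminus\K}(\x)\indep\big(\nu_{\X\cap\K}(\x),\Y_\x\big)$ for every $\x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(K1)--(K3).} By the definition of $\K$, the set $\W\setminus\K$ has no parent in $\Y$ and no bidirected edge to $\K\cup\Y$. This gives (K1) and (K2).

On a path defining $\K$, the $C_i$ are all treatments or all mediators, since the first change of type would give (O2) or (O3). It follows that there is no edge $X\sto V$ with $X\in\X$ and $V\in\K\cap\Z$, by (O2). Likewise there is no edge $Z\sto V$ with $Z\in\Z$ and $V\in\K\cap\X$, by (O3). This proves the claim about bidirected edges and, together with (O1), gives (K3).

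\emph{(K4).} Let $\Y^X$ be the set of outcomes from which a directed path reaches a treatment through outcomes only. Define $\Y^Z$ in the same way for mediators. For $X\in\K\cap\X$, the value $\rho_X(\w)$ is computed from the equations for $X$ and $\Y^X$. We have seen that $X$ has no parent in $\Z$. A parent of $\Y^X$ in $\Z$ would give (O5). So $\rho_X$ does not depend on $\z$.

\emph{(K5).} All children of $\Y$ in $\W$ lie in $\K$, and we have $\K\cap\M\subseteq\X$ and $\K\cap\N\subseteq\Z$. Hence $\rho_\M$ is a function of $R_{\M\cup\Y^X}$, and $\rho_\N$ is a function of $R_{\N\cup\Y^Z}$. Each of the following would give (O5):
\begin{itemize}
\item a common vertex of $\Y^X$ and $\Y^Z$, or a bidirected edge between these sets;
\item a bidirected edge from $\Y^X$ to $\N$, whose endpoint must lie in $\K\cap\N\subseteq\Z$;
\item a bidirected edge from $\Y^Z$ to $\M$, whose endpoint must lie in $\K\cap\M\subseteq\X$.
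\end{itemize}
(For a common vertex, start the two directed paths at their last intersection.) Thus $\M\cup\Y^X$ and $\N\cup\Y^Z$ are disjoint and no bidirected edge joins them. This gives (K5).

\emph{(K6).} Let $\A$ consist of $\X\setminus\K$ and the mediators with a directed path to $\X\setminus\K$ through mediators only. Let $\B$ consist of $\Y$ and the mediators with a directed path to $\Y$ through mediators only.

No outcome is a parent of $\X\setminus\K$, and by (O4) none is a parent of a mediator in $\A$. So $\nu_{\X\setminus\K}(\x)$ is a function of $R_\A$. Next, $\Y_\x$ is a function of $R_\B$. Since $\X\cap\K$ has no parent in $\Z$, the vector $\nu_{\X\cap\K}(\x)$ is a function of $R_{\X\cap\K}$ and $\Y_\x$.

A common vertex of $\A$ and $\B$ would give (O4). So would a bidirected edge between them: the resulting path has non-empty interior because no bidirected edge joins $\X\setminus\K$ to $\Y$. Finally, $\A\subseteq\W\setminus(\X\cap\K)$ has no bidirected edge to $\X\cap\K$. Hence $R_\A\indep R_{\B\cup(\X\cap\K)}$, which gives (K6).
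\end{proof}

\noindent\textbf{Step 3: One system of degree four.}
The set $\K$ depends on the graph, so a single system cannot refer to it. We use blocks to recover a suitable set from the model, one treatment at a time.

Call $V\in\V$ \emph{$\Y$-touched} if $V\in\Y$ or $V$ responds to $\Y$. Call $V\in\W$ \emph{$\Z$-touched} if $V\in\Z$ or $\rho_V$ depends on $\z$ with positive probability. Let $\Omega$ consist of the following requirements.
\begin{enumerate}
\item[(Q1)] No block of $R$ contains a $\Y$-touched variable and a member of $\Y\cup\Z$ that responds to $\X$, equal or distinct.
\item[(Q2)] For each $X\in\X$, at least one of the following holds:
\begin{enumerate}
\item[(a$_X$)] The block of $X$ in $\rho=(\rho_V)_{V\in\W}$ contains no $\Z$-touched variable.
\item[(b$_X$)] The block of $X$ in $R$ contains no $\Y$-touched variable, and for each $\x$, the coordinates $\nu_X(\x)$ and $\Y_\x$ lie in different blocks of the tuple $\big((\nu_{X'}(\x))_{X'\in\X},\Y_\x\big)$. Here $\Y_\x$ counts as one coordinate.
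\end{enumerate}
\end{enumerate}
By Lemma~\ref{lem:blocks}, each of (Q1), (a$_X$) and (b$_X$) is a system of degree two. (To give an index a colour unconditionally, colour all its values.) The disjunction of two systems $\{f_i=0\}$ and $\{g_j=0\}$ is the system $\{f_ig_j=0\}$. Hence $\Omega$ has degree four.

\begin{lemma}\label{lem:quartic}
The system $\Omega$ is sound and covers every graph with no obstruction.
\end{lemma}

\begin{proof}
\emph{Covering.} Take a model of such a graph, and let $\K$ be as in Lemma~\ref{lem:graph}. By (K1) and (K2), the set $\K\cup\Y$ is detached in $R$ and contains every $\Y$-touched variable. With (K3) this gives (Q1), and with (K6) it gives (b$_X$) for $X\notin\K$. The set $\K\cap\X$ is detached in $\rho$ by (K5), and contains no $\Z$-touched variable by (K4). This gives (a$_X$) for $X\in\K$.

\emph{Soundness.} Take any positive model satisfying $\Omega$. Let $\M$ be the set of treatments $X$ for which (a$_X$) holds. Put $\T=\X\setminus\M$ and $\N=\T\cup\Z$. If $X\in\M$, then its block in $\rho$ consists of treatments, and all of them lie in $\M$. So $\M$ is detached in $\rho$, which is (S1). Also, almost surely $\rho_\M$ does not depend on $\z$.

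Define $\K\subseteq\W$ so that $\K\cup\Y$ is the union of the blocks of $R$ containing a $\Y$-touched variable. Then (K1) and (K2) hold by construction, and (K3) holds by (Q1). Every $X\in\T$ satisfies (b$_X$), so $\K\cap\X\subseteq\M\subseteq\X$. This gives (K4) and $\K\cap\M=\K\cap\X$. By Lemmas~\ref{lem:factor} and~\ref{lem:sound},
\begin{equation}\label{eq:mid}
P(\x)F(\y\mid\x)=\sum_\z P\big(E_\M(\w)\big)\,P\big(E_\N(\w),\Y_\w=\y\big).
\end{equation}

The factor $e(\x):=P(E_\M(\w))$ does not depend on $\z$. By \eqref{eq:cons}, the events in the second factor are disjoint as $\z$ varies. Their union says that, for some $\z$, the point $(\x,\y,\z)$ solves the equations for $\T\cup\Y\cup\Z$. This union is $C_\x\cap\{\Y_\x=\y\}$, where
\[
C_\x=\{\nu_X(\x)=x_X\text{ for all }X\in\T\}.
\]
By (b$_X$), the block of $\Y_\x$ contains no $\nu_X(\x)$ with $X\in\T$. Hence $C_\x$ is independent of $\Y_\x$, and \eqref{eq:mid} becomes
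\[
P(\x)F(\y\mid\x)=e(\x)P(C_\x)P_\x(\y).
\]
Summing over $\y$ gives $e(\x)P(C_\x)=P(\x)>0$. Therefore $F(\y\mid\x)=P_\x(\y)$.
\end{proof}

By Lemmas~\ref{lem:obs} and~\ref{lem:quartic}, a graph is valid if and only if it has no obstruction, and $\Omega$ covers every valid graph. Hence $c_4=1$.

\medskip
\noindent\textbf{Step 4: The upper bound in degree two.}
Let $G$ be valid, and let $\K$ be as in Lemma~\ref{lem:graph}. We claim that
\begin{equation}\label{eq:cover}
\Sigma(\M)\text{ covers }G\text{ if }\K\cap\M=\K\cap\X\text{ and no bidirected edge joins }\M\text{ to }\N.
\end{equation}
Indeed, in a positive model of $G$, (S1) holds by (K5), and (S2) holds by Lemma~\ref{lem:factor}. Then (S3) follows from Lemma~\ref{lem:sound} and the validity of $G$.

By Lemma~\ref{lem:graph}, we may apply \eqref{eq:cover} with $\M=\K\cap\X$. So the $2^{|\X|}$ systems with $\M\subseteq\X$ cover all valid graphs. We may also apply it with $\N=\K\cap\Z$, so the $2^{|\Z|}$ systems with $\N\subseteq\Z$ do the same. Hence $c_3\le c_2\le2^r$.

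\medskip
\noindent\textbf{Step 5: The lower bound in degree three.}
Choose distinct treatments $X_1,\dots,X_r$, distinct mediators $Z_1,\dots,Z_r$, and an outcome $Y$. For $S\subseteq\{1,\dots,r\}$, let $G_S$ have the edges
\[
X_i\bi Y\bi Z_i\quad(i\in S),\qquad\qquad X_i\bi Z_i\quad(i\notin S).
\]
There are no directed edges, which excludes (O1), (O4) and (O5). No neighbour of $Y$ has another neighbour, which excludes (O2) and (O3). So $G_S$ is valid.

If $S\ne S'$, then on some triple $(X_i,Y,Z_i)$ one of $G_S,G_{S'}$ contains $H_1$ and the other contains $H_2$. By Example~\ref{ex:pstar}, no sound system of degree three covers both. Hence $c_3\ge2^r$. \qed

\begin{remark}\label{rem:ci}
Equation (S3) is not an independence statement. For $\M\subseteq\X$ it can be replaced by two requirements: $\rho_\M$ does not depend on $\z$, and $\nu_{\X\setminus\M}(\x)\indep\Y_\x$ for all $\x$. The argument from \eqref{eq:mid} onward proves soundness, and (K4) and (K6) give both requirements for $\M=\K\cap\X$. So when $|\X|\le|\Z|$, the bound $2^r$ is attained using only independences, exclusion restrictions and equalities of conditional probabilities.
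\end{remark}

\section{Proofs of Theorems~\ref{thm:limit} and~\ref{thm:any}}\label{sec:pfother}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Condition (i) excludes every edge $Z\sto X$ from a mediator to a treatment. It therefore excludes (O3), (O4), and (O2) with a bidirected first edge. It also excludes (O5). Condition (ii) excludes (O1) and the remaining case of (O2). So $\mathcal C\subseteq\mathcal U$. The graph whose only edge is $Z\to X$ lies in $\mathcal U\setminus\mathcal C$.

For (a), the choice $\M=\X$ satisfies the hypotheses of \eqref{eq:cover} in every $G\in\mathcal U$. Hence $\Sigma(\X)$ covers $\mathcal U$.

For (b), suppose that a sound system of degree three covers $\mathcal C$ and a graph $G$. By soundness, $G$ is valid. Suppose $G$ has an edge $X\bi Z$, and pick any outcome $Y$. On this triple, $G$ contains $H_2$. The graph $H_1$ lies in $\mathcal C$, since it has no directed edge and its only path from $\X$ to $\Z$ has the collider $Y$. This contradicts Example~\ref{ex:pstar}. So $G\in\mathcal U$.
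\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $H_3$ be Pearl's graph $X\to Z\to Y$ with $X\bi Y$. It has a model with observed distribution $p^*$: let $U$ be a hidden fair sign, set $X=U$, draw $Z$ from $p^*(z\mid X)$, and draw $Y$ from $p^*(y\mid x=U,z=Z)$. In this model,
\[
P_{X=+}(Y=+)=\sum_zp^*(z\mid+)\sum_up^*(+\mid u,z)p^*(u)=\frac8{15}.
\]
The model $\mathcal M_{p^*}$ has the same observed distribution and gives the value $\frac12$. By Theorem~\ref{thm:cubic}, a system of degree three covering $H_1$, $H_2$ and $H_3$ is satisfied by both models, so it is not identifying.

For $\tau\in\{1,2,3\}^r$, let $G_\tau$ be the union of copies of $H_{\tau_i}$ on the triples $(X_i,Y,Z_i)$ of Step 5. We check that $G_\tau$ has no obstruction.
\begin{itemize}
\item There is no edge $X_i\to Y$, which excludes (O1).
\item No edge joins two treatments or two mediators, and each $X_i$ and $Z_i$ receives just one arrowhead. This excludes (O2) and (O3).
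\item An edge $X_i\sfrom Z_i$ occurs only for $\tau_i=2$, and then $Z_i$ has no other edge. This excludes (O4).
\item Every edge at $Y$ has an arrowhead at $Y$, which excludes (O5).
\end{itemize}
So all $3^r$ graphs $G_\tau$ are valid. Among those covered by one identifying system of degree three, each coordinate $\tau_i$ takes at most two values. Such a system covers at most $2^r$ of them, so at least $(3/2)^r$ systems are needed.
\end{proof}

\section{Concluding Remarks and Further Questions}

In finite positive models, the front-door formula has a counterpart to ignorability: the single sound system $\Omega$ covers a graph exactly when the formula is valid there. Four is the least degree of such a system. In degrees two and three, exponentially many systems are needed, and a single one extends the criterion of Wu and Robeva exactly as far as $\mathcal U$.

Some questions remain. For identifying systems of degree three, we know only that the least number lies between $(3/2)^r$ and $2^r$. When $|\Z|<|\X|$, we do not know whether $2^{|\Z|}$ systems of the restricted kind in Remark~\ref{rem:ci} suffice. Finally, the least degree of a complete counterfactual condition can be defined for any identifying formula. It is at most two for adjustment and exactly four for the front-door formula. Is it unbounded over all formulas?

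\appendix

\section{Binary Counterexamples}\label{app}

We prove Lemma~\ref{lem:obs}. Given an obstruction, we construct a positive model that uses only its edges and violates \eqref{eq:fd}. In cases (O2)--(O5), these edges contain no directed path from $\X$ to $\Y$, so $P_\x(\y)=P(\y)$.

\medskip
\noindent\textbf{Case (O1).} Let $Y$ be a noisy copy of a fair sign $X$. The mediators are independent of both, so $F(y\mid x)=P(y)\ne P_x(y)$.

\medskip
\noindent\textbf{Cases (O2) and (O3).} Let $C_1,\dots,C_k$ be the colliders. Take independent signs $U_0,\dots,U_k$, where $U_0$ and $U_k$ have mean $\frac12$ and the others are fair. Let the first vertex of the path equal $U_0$, let $Y=U_k$, and let $C_i=U_{i-1}U_i$.

Every value of $(\X,\Z)$ has positive probability, so $F$ is defined. Let $\bar X$ and $\bar Z$ be the products of the treatments and of the mediators on the path. Then $Y=\bar X\bar Z$, so the mean of $Y$ under $F(\cdot\mid\x)$ is $\mathbb E[\bar X]\,\mathbb E[\bar Z\mid\x]$. In (O2) both factors have absolute value $\frac12$, and in (O3) the first factor is $\frac14$. In either case this mean is at most $\frac14$, whereas $\mathbb E[Y]=\frac12$.

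Flipping each $C_i$ independently with a small probability makes the model positive. By continuity, the two means remain different.

\medskip
\noindent\textbf{Cases (O4) and (O5).} Put a fair sign at the source of the path, which is hidden if the path has a bidirected edge. Copy it along the path in both directions, with independent errors of probability $\frac14$. The variables on the path form a positive Markov chain of fair signs, with correlations in $(0,1)$.

In (O4) we have $Y\indep X\mid\Z$, so $F(y\mid x)=P(y\mid x)\ne P(y)$.

In (O5), pick an interior vertex $Y$, and let $a=\mathbb E[XY]$ and $b=\mathbb E[YZ]$. Then
\[
\mathbb E[Y\mid x,z]=\frac{ax+bz}{1+abxz},\qquad \mathbb E[Z\mid x]=abx.
\]
The mean of $Y$ under $F(\cdot\mid x)$ is therefore $ab^2(1-a^2)x/(1-a^2b^2)$. This is non-zero, whereas $\mathbb E[Y]=0$. \qed

\end{document}
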